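# An Ackermann Lower Bound and the Critical Scaling Parameter for Minimum Error Entropy Gradient Descent in Linear Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how far the convergence theory of gradient descent for minimum error entropy (MEE) linear regression extends to moderate scaling parameters $h$. We use the Gaussian kernel, zero initialization and the usual bound on the step sizes. The data are bounded by one, the input covariance has eigenvalues at least $1/\kappa$, and the sample is sufficiently large. The known guarantees require $h\gtrsim\kappa^{3/2}$. We prove that for every $h$ the solution path has a bound depending only on $\kappa$ and $h$. For $h\gtrsim\sqrt{\kappa/\log\kappa}$ the bound is $2\sqrt\kappa$, and an exponential error estimate holds. This threshold has the right order. When $h\ge1$ and $h=o(\sqrt{\kappa/\log\kappa})$, the worst-case norm and limiting error of the iterates exceed every primitive recursive function of $\kappa$.**

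***Index Terms*—Minimum error entropy, gradient descent method, scaling parameter, lower bound, Ackermann function.**

## I. Introduction

The minimum error entropy (MEE) principle fits a regression model by concentrating the distribution of its residuals. It is a standard alternative to least squares under non-Gaussian noise [2], and its statistical behavior depends on a scaling parameter [3], [4]. The MEE objective is neither convex nor coercive, so even the boundedness of gradient descent needs proof.

Let $\{(\mathbf x_i,y_i)\}_{i=1}^m$ be independent copies of $(X,Y)\in\mathbb R^n\times\mathbb R$. We use the Gaussian kernel $K(u)=c_0e^{-u^2/2}$, $c_0=1/\sqrt{2\pi}$. For a scaling parameter $h>0$ the empirical risk is
$$R(\mathbf w)=-\frac{h^2}{m^2}\sum_{i,j=1}^mK\left(\frac{y_i-y_j-\mathbf w^\top(\mathbf x_i-\mathbf x_j)}h\right),$$
and the algorithm is $\hat{\mathbf w}_0=0$, $\hat{\mathbf w}_t=\hat{\mathbf w}_{t-1}-\eta_t\nabla R(\hat{\mathbf w}_{t-1})$.

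Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of the covariance matrix $V$ of $X$. We assume
$$\|X\|\le1,\quad|Y|\le1,\quad\mathbf E(Y|X)=\mathbf w_*^\top X,\quad\lambda_{\min}\ge1/\kappa,\tag{1}$$
where $\kappa\ge3$, and
$$0<\eta_t\le\frac1{2c_0\lambda_{\max}}.\tag{2}$$
Data bounded by $M$ reduce to this case on dividing $X$, $Y$ and $h$ by $M$.

Under these assumptions, Hu, Wu and Zhou [1] proved that $\sup_t\|\hat{\mathbf w}_t\|\le3\kappa$ with high probability when $h\ge2^{9/2}\kappa^{3/2}$ and $m\gtrsim\kappa^2$. Their convergence theorem rests on this bound. They also observed that much smaller values of $h$ work in simulations. Our purpose is to determine how much of the condition on $h$ can be removed.

The later analysis of kernel gradient descent [5] and the analysis of the fixed-point algorithm [6] also use a large scaling parameter. Results on nonconvex M-estimators [7], [8] concern stationary points inside a prescribed ball. For analytic objectives, bounded descent sequences converge [9]. For a single definable objective, Josz [10] showed that boundedness of all gradient trajectories implies a bound uniform over bounded sets of starting points. Here boundedness itself is in question, and the bound must be uniform over objectives. Known negative results for gradient descent include exponential running times [11], [12] and lower bounds on path length [13]. We are not aware of an earlier lower bound of Ackermann type for its iterates.

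Our first result removes the condition on $h$ altogether.

**Theorem 1:** For every $\kappa\ge3$ and $h>0$ there is a finite constant $B(\kappa,h)$ with the following property. In any dimension, if (1) and (2) hold, $0<\delta<1$ and $m\ge900\kappa^2\log(8/\delta)$, then $\sup_t\|\hat{\mathbf w}_t\|\le B(\kappa,h)$ with probability at least $1-\delta$.

The second result gives a small bound, and an error estimate, well below $h=\kappa^{3/2}$.

**Theorem 2:** For $0<\alpha\le1$ there is a constant $C_\alpha$ with the following property. Assume (1), (2), $0<\delta<1$, $h^2\ge C_\alpha\kappa/\log\kappa$ and $m\ge C_\alpha\kappa^2\log(16/\delta)$. With probability at least $1-\delta$, for all $T$ we have $\|\hat{\mathbf w}_T\|\le2\sqrt\kappa$ and
$$\|\hat{\mathbf w}_T-\mathbf w_*\|^2\le\kappa\exp\left(-\frac{c_0\sum_{t\le T}\eta_t}{4\kappa^{1+\alpha}}\right)+C\left(\frac{\kappa^{1+\alpha}}{h^4}+\frac{\kappa^{2+\alpha}\log(16/\delta)}m\right),$$
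where $C$ is an absolute constant.

Our main result concerns smaller $h$. Define $A_0(j)=j+1$, and let $A_{N+1}(j)$ be the result of applying $A_N$ to $j$ a total of $j$ times. Then $A_2(j)=j2^j$, and $A_3$ grows like a tower of exponentials. Every primitive recursive function is eventually dominated by some $A_N$ (see [14]).

**Theorem 3:** Let $N\ge3$ and $n=200N+603$. There is $c_N>0$ such that, whenever $\kappa\ge3$ and
$$1\le h^2\le c_N\,\kappa/\log\kappa,$$
some finitely supported distribution on $\mathbb R^n\times\mathbb R$ satisfies (1) and $\lambda_{\max}/\lambda_{\min}\le1/c_N$, and has the following property. With probability tending to one as $m\to\infty$, every step size sequence with (2) and $\sum_t\eta_t=\infty$ gives
$$\min\{\|\hat{\mathbf w}_t\|,\ \|\hat{\mathbf w}_t-\mathbf w_*\|\}\ge A_N(\lceil\kappa\rceil)\quad\text{for all sufficiently large }t.$$

Thus the critical scaling parameter has order $\sqrt{\kappa/\log\kappa}$. For each fixed $h\ge1$, the best constant $B(\kappa,h)$ is finite but has no primitive recursive bound, although $\|\mathbf w_*\|\le\sqrt\kappa$.

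## II. Preliminaries

Put $k(r)=e^{-r^2/2}$ and $\psi(r)=rk(r)$. For all real $r$,
$$|\psi(r)|\le\psi(1)=e^{-1/2},\qquad|\psi'(r)|\le1,\qquad|\psi(r)|\le3e^{-r}.$$
With $\mathbf v_t=\hat{\mathbf w}_t/h$ and $\gamma_t=c_0\eta_t\le\kappa/2$, the algorithm becomes
$$\mathbf v_t=\mathbf v_{t-1}+\gamma_t\nabla G(\mathbf v_{t-1}),\qquad G(\mathbf v)=\int k(\mathbf v^\top\mathbf x-y)\,d\nu(\mathbf x,y),\tag{3}$$
where $\nu$ is uniform on the $m^2$ pairs $(\mathbf x_i-\mathbf x_j,(y_i-y_j)/h)$. We call $\tau_t=\gamma_1+\dots+\gamma_t$ the *time*. The *speed* of a quantity is the size of its increment divided by $\gamma_t$. Let $\hat V=\frac12\int\mathbf x\mathbf x^\top d\nu$.

**Lemma 4** ([1, Lemma 8])**:** With probability at least $1-\delta$, $\|\hat V-V\|\le5\sqrt{\log(8/\delta)/m}$. For $m\ge900\kappa^2\log(8/\delta)$ this gives
$$\|\hat V-V\|\le\lambda_{\min}/6.\tag{4}$$

**Lemma 5:** Under (2) and (4),
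$$G(\mathbf v_t)-G(\mathbf v_{t-1})\ge\tfrac13\gamma_t\|\nabla G(\mathbf v_{t-1})\|^2.\tag{5}$$
Consequently $\|\mathbf v_t\|\le\sqrt{3\tau_t}$ and $\|\mathbf v_t-\mathbf v_{t-1}\|\le\sqrt{2\kappa}$.

*Proof:* The Hessian of $G$ has norm at most $2\|\hat V\|\le7/(6\gamma_t)$, so Taylor's formula gives (5). Since $0\le G\le1$, we obtain $\sum_t\|\mathbf v_t-\mathbf v_{t-1}\|^2/\gamma_t\le3$. Now apply the Cauchy–Schwarz inequality. ■

**Lemma 6:** Let $u'=u+\gamma\phi(u)$, where $\phi$ is $(1/\gamma)$-Lipschitz. If $u\ge b$ and $\gamma\phi(b)\ge b'-b$, then $u'\ge b'$. The same holds with all three inequalities reversed.

*Proof:* The map $u\mapsto u+\gamma\phi(u)$ is nondecreasing. ■

We refer to such a bound $b$ as a *barrier*. We also need the Łojasiewicz inequality [15]. Its usual constant is absorbed by enlarging the exponent.

**Lemma 7:** If $f$ is real analytic near $\mathbf a$, there is $\theta\in(0,1)$ such that $\|\nabla f\|\ge|f-f(\mathbf a)|^\theta$ near $\mathbf a$.

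## III. Uniform Bound at Every Scaling Parameter

In this section we establish a Łojasiewicz inequality on a cylinder reaching to infinity, and then use the classical finite length argument, as in [9].

**Proposition 8:** Fix $n,\kappa,h$. Consider all probability measures $\nu$ on $\{\|\mathbf x\|\le2,\ |y|\le2/h\}$ with $\int\mathbf x\mathbf x^\top d\nu\succeq I/\kappa$, and all sequences satisfying (3) and (5) with $\mathbf v_0=0$ and $0<\gamma_t\le\kappa/2$. These sequences are uniformly bounded.

*Proof:* Otherwise there are measures $\nu_j$, with objectives $G_j$, whose sequences have suprema tending to infinity. We may assume $\nu_j\to\nu$ weakly. Then $G_j\to G$ in $C^1$ on compact sets, where $G$ is the objective of $\nu$.

For $r\in\mathbb N$ let $\mathbf v^j(r)$ be the first iterate of the $j$-th sequence with norm at least $r$. Its norm is at most $r+\sqrt{2\kappa}$. By diagonal extraction, $\mathbf v^j(r)\to\mathbf a_r$ for each $r$. By (5), $G(\mathbf a_r)$ is nondecreasing. Call its limit $G_\infty$.

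Choose a subsequence of the $\mathbf a_r$ that maximizes the dimension of
$$H=\{\mathbf x:\mathbf a_r^\top\mathbf x\text{ converges}\}.$$
By maximality, $|\mathbf a_r^\top\mathbf x|\to\infty$ for $\mathbf x\notin H$. The subspace $H$ is proper because $\|\mathbf a_r\|\to\infty$. If $P$ is the projection onto $H$, then $P\mathbf a_r$ tends to some $\mathbf a$.

Split $G=G_{\rm in}+G_{\rm out}$ according to whether $\mathbf x\in H$. The function $G_{\rm in}$ is analytic and depends only on $P\mathbf v$. The moment condition gives $G_{\rm out}>0$ everywhere. By dominated convergence $G_{\rm out}(\mathbf a_r)\to0$, so $G_{\rm in}(\mathbf a)=G_\infty$.

Take $\theta$ from Lemma 7 for $G_{\rm in}$ at $\mathbf a$, and fix $\theta'\in(\theta,1)$. Since $|\psi|\le Ck^{\theta'}$, Hölder's inequality gives $\|\nabla G_{\rm out}\|\le CG_{\rm out}^{\theta'}$. Let $Z=\{\mathbf v:\|P\mathbf v-\mathbf a\|\le\varrho\}$. If $\mathbf v\in Z$ and $G(\mathbf v)\le G_\infty$, then
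$$D:=G_\infty-G_{\rm in}(\mathbf v)\ge G_{\rm out}(\mathbf v)>0,$$
and $D\le2\varrho$. For small $\varrho$ it follows that
$$\|\nabla G(\mathbf v)\|\ge D^\theta-CD^{\theta'}\ge\tfrac12D^\theta>\tfrac14\big(G_\infty-G(\mathbf v)\big)^\theta.\tag{6}$$

Fix $r$ in the subsequence such that both $\|P\mathbf a_r-\mathbf a\|$ and $\frac{12}{1-\theta}(G_\infty-G(\mathbf a_r))^{1-\theta}$ are less than $\varrho/2$. Fix an integer $r'>r+\sqrt{2\kappa}+\varrho$, and put $g_j=G_j(\mathbf v^j(r'))$. For large $j$,
$$\|\nabla G_j\|\ge\tfrac14(g_j-G_j)^\theta\quad\text{on }Z\cap\{\|\mathbf v\|\le r'\}\cap\{G_j\le g_j\},$$
since a limit of counterexamples would violate (6).

Consider the iterates from $\mathbf v^j(r)$ to $\mathbf v^j(r')$, and write $E_t=g_j-G_j(\mathbf v_t)\ge0$. If $\mathbf v_t\in Z$, then (5) and concavity give
$$\|\mathbf v_{t+1}-\mathbf v_t\|\le\frac{12}{1-\theta}\big(E_t^{1-\theta}-E_{t+1}^{1-\theta}\big).$$
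(When $E_t=0$ the step vanishes.) For large $j$, induction shows that these iterates stay in $Z$ and travel less than $\varrho/2$. This contradicts the choice of $r'$. ■

*Proof of Theorem 1:* Since $\operatorname{tr}V\le1$, only the dimensions $n\le\kappa$ occur. Combine Lemmas 4 and 5 with Proposition 8. ■

## IV. Error Bounds Above the Threshold

*Proof of Theorem 2:* By (1), $|\mathbf w_*^\top X|\le1$, so $\|\mathbf w_*\|^2\le\kappa$. Put $a=\kappa^{\alpha/4}$ and $\mathbf d=\mathbf w-\mathbf w_*$, and suppose $\|\mathbf d\|^2\le\kappa$. Let $\hat{\mathbf E}$ average over pairs $(i,j)$, and write
$$\mathbf x=\mathbf x_i-\mathbf x_j,\quad\epsilon=y_i-y_j-\mathbf w_*^\top\mathbf x,\quad u=\mathbf d^\top\mathbf x,\quad\omega=k\big((u-\epsilon)/h\big).$$
Then $|\epsilon|\le4$ and $|u|\le2\sqrt\kappa$. For large $C_\alpha$ we have $\omega\ge e^{-18\kappa/h^2}\ge1/a$ and $|k(u/h)/\omega-1|\le16(1+|u|)/h^2$. Hence
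$$\mathbf g:=\nabla R(\mathbf w)/c_0=\hat{\mathbf E}[\omega(u-\epsilon)\mathbf x]=\hat{\mathbf E}[\omega(u+b)\mathbf x]-\hat{\mathbf E}[k(u/h)\epsilon\mathbf x],$$
where $|b|\le64(1+|u|)/h^2$.

Expanding $k$ in its power series bounds the norm of the last term, uniformly in $\mathbf d$, by
$$Z=\sum_{l\ge0}\frac1{l!}\Big(\frac\kappa{2h^2}\Big)^l\big\|\hat{\mathbf E}[\epsilon\,\mathbf x^{\otimes(2l+1)}]\big\|.$$
The $l$-th tensor has mean zero. Replacing one observation changes it by at most $32\cdot4^l/m$ in Euclidean norm. Thus $Z$ has bounded differences $32a/m$, and the Efron–Stein inequality gives $\mathbf EZ\le32a/\sqrt m$. By McDiarmid's inequality (see [16] for both) and Lemma 4, with probability at least $1-\delta$ we have (4) and $Z^2\le Ca^2\log(16/\delta)/m$.

Let $p^2=\hat{\mathbf E}[\omega u^2]$ and $q^2=\hat{\mathbf E}[\omega b^2]$. Then $p^2\ge\|\mathbf d\|^2/(a\kappa)$ and $q\le64(1+p)/h^2$. By the Cauchy–Schwarz inequality,
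$$\mathbf d^\top\mathbf g\ge p^2-pq-\sqrt{a\kappa}\,pZ,\qquad\sqrt{\gamma_t}\,\|\mathbf g\|\le\sqrt{7/6}\,(p+q)+\sqrt\kappa Z.$$
As $h$ is large, Young's inequality yields
$$\|\mathbf d-\gamma_t\mathbf g\|^2\le\|\mathbf d\|^2-\frac{\gamma_tp^2}4+C\gamma_t(h^{-4}+a\kappa Z^2)\le\Big(1-\frac{\gamma_t}{4a\kappa}\Big)\|\mathbf d\|^2+\frac{\gamma_t}{4a\kappa}D,$$
where $D=C'(a\kappa h^{-4}+a^4\kappa^2\log(16/\delta)/m)$ and $C'$ is absolute. For large $C_\alpha$ we have $D\le\kappa$. So $\|\mathbf d\|^2\le\kappa$ persists along the path, and iterating the last inequality proves the theorem. ■

## V. Construction of the Example

A term $\mu k(u/S-1)$ in $G$ pulls a coordinate $u$ to the scale $S$ and holds it there. A term of much larger scale pulls too weakly to break this hold. We construct a *lever*, through which another coordinate, moved by a term of greater weight, can release $u$ for reuse. The constraint on the weights then allows as many releases as there are steps in a controlled lexicographic descent. The Ackermann length of such descents is classical [14].

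From now on $N$ is fixed. Taking $c_N$ small forces $\kappa$ to be large. Constants may depend on $N$, and $o(1)$ refers to $\kappa\to\infty$, uniformly in everything else.

### A. The Lever

For $a,c>0$ and $\rho>1$, put $\mathcal S=\{\rho^j:j\in\mathbb Z\}\cap[1/50,\infty)$ and
$$\Gamma(U,z,\sigma)=-a\sum_{s\in\mathcal S}s^{-6}\,\psi\big(c(U/s+sz-\sigma)\big).$$
The lines $U/s+sz=1$ are tangent to the hyperbola $Uz=1/4$, and their effects add up near it.

**Lemma 9:** There are absolute constants $a$, $c\ge50$, $\rho$, $\xi\in(\frac15,\frac14)$ and $\delta_0>0$ such that, for $|\sigma-1|\le\delta_0$:

(i) $|\Gamma|\le0.01$ if $-1\le U\le12$ and $|z|\le\delta_0$;

(ii) $\Gamma\ge-0.01$ if $U=0.8$ and $-\delta_0\le z\le\xi/0.8$;

(iii) $\Gamma\ge e^{19}U^{-6}$ if $U=\xi/z$ and $0<z\le12$.

*Proof:* Put $r(s)=U/s+sz-1$, and consider
$$I_c(U,z)=-\sqrt c\int_{1/50}^\infty s^{-6}\psi(cr(s))\,\frac{ds}s$$
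for $z=0$ or $U,z>0$. Write $y=2\sqrt{Uz}=1-x/c$. The function $r$ has at most two monotone branches, and $(sr')^2=(1+r)^2-y^2$.

If $y\le\frac12$, then $|sr'|\ge\frac12$ wherever $|r|\le\frac14$, so $I_c=O(c^{-1/2})$. If $\frac12\le y\le1$, then $(sr')^2\ge r+x/c\ge0$, so
$$|I_c|\le C\int_{-x}^\infty|\psi(p)|(p+x)^{-1/2}dp.$$
This bound is independent of $c$ and tends to zero as $x\to\infty$.

For bounded $x$, substitute $s=\sqrt{U/z}\,e^{q/\sqrt c}$. Then $cr=cy(\cosh(q/\sqrt c)-1)-x$. This is at least $q^2/4-x$ and tends to $q^2/2-x$. By dominated convergence, uniformly for bounded $x$ and $z/U\le900$,
$$(U/z)^3I_c\to J(x):=\int\psi(x-q^2/2)\,dq=\sqrt2\int_{-\infty}^x\frac{\psi(p)}{\sqrt{x-p}}\,dp.$$
For large $x$, pairing $p$ with $-p$ shows that the range $|p|<x$ contributes at least a positive constant times $x^{-3/2}$. The remainder is $O(e^{-x^2/2})$. Hence $J>0$ on some interval $[x_0,\infty)$ with $x_0>0$.

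Set $\xi=(1-x_0/c)^2/4$. As $c\to\infty$, we have shown that:

- $I_c(U,0)\to0$ uniformly in $U$;
- the negative part of $I_c(0.8,z)$ tends to zero uniformly on $[0,\xi/0.8]$;
- $U^6I_c\to J(x_0)/64$ uniformly on the curve in (iii).

Multiply by $192e^{19}/J(x_0)$ and fix $c$ large. The three inequalities then hold for the integral with a factor two to spare, at $\sigma=1$, with $z=0$ in (i) and $z\ge0$ in (ii).

Now replace the integral by its Riemann sum in $\log s$, with small mesh $\log\rho$. The error is at most the mesh times the total variation of the integrand. This variation is bounded in (i) and (ii). In (iii) it is $O(U^{-6})$, since the integrand is $U^{-6}$ times a truncation of a fixed rapidly decaying function of $\log(s/U)$. For the same reasons, the derivatives of the sum in $z$ and $\sigma$ are bounded, and its derivative in $\sigma$ is $O(U^{-6})$ in (iii). So a small $\delta_0$ works. ■

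### B. The Schedule

There are $100(N+3)$ *banks*, each of which will be a pair of coordinates. A *job* has a bank, a round, and an integer level $\ell\ge0$.

**Lemma 10:** There is a family of jobs in rounds $1,\dots,I$, with $I\ge A_N(\lceil\kappa\rceil)$, such that:

(i) every bank is used, and jobs in the same bank are at least 50 rounds apart;

(ii) each round has a distinguished job, its *leader*, and any job whose successor in its bank belongs to round $i+1$ has higher level than the leader of round $i$;

(iii) levels in round $i$ are $O(i+\log\log\kappa)$, and $O((\ell+1)^{N+1})$ jobs have level $\ell$.

*Proof:* Generate a tree in depth-first order, numbering its nodes consecutively from $j_0=\lceil\log\log\kappa\rceil$. If node $j$ has depth at most $N$, it has $j$ children, labeled $j,j-1,\dots,1$ in order of visit. The level of a node is the sum of the labels on its path from the root. For node $j$ it is at most $(N+1)j$.

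By induction on $d$, traversing a subtree of height $d$ raises the counter from $j$ to at least $A_d(j)$. Since $A_3(j_0)\ge\lceil\kappa\rceil$, the number of nodes is at least $A_{N+1}(j_0)-j_0\ge A_N(\lceil\kappa\rceil)$.

Divide the banks into 50 classes of size $2N+6$, and let round $i$ use only class $i\bmod50$. Give each node 100 consecutive rounds. Jobs other than leaders are called fillers. A bank is free if it is unused or its latest job is a filler.

In each round of node $j$, place a leader, with the level of that node, in a free bank. In each of the last 50 rounds, also place a filler of level $(N+1)(j+1)+1$ in every other bank of the class that is free or whose latest job has higher level than node $j$.

After the rounds of a node, only its own leaders and those of its ancestors remain. Indeed, on leaving a subtree the traversal moves to a sibling whose level is below all levels in that subtree. Each class therefore retains at most $2(N+2)$ leaders, leaving two free banks for the next node. So the procedure is well defined, and (i) holds.

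A filler replaced during node $j$ was placed during node $j-1$, and its level exceeds those of both nodes. A leader is replaced only in the last 50 rounds of a node of lower level. This gives (ii). Finally, a node is determined by its sequence of labels, and all fillers of one level come from one node. This gives (iii). ■

### C. The Terms

Of the $n$ coordinates of $\mathbf v$, the first three are special. Each bank receives two of the others, its Q and P coordinates. Put
$$S_1=\kappa^{10^6},\quad S_{i+1}=S_i^{1.1},\quad\theta_i=S_i^{-1/5},\quad\Lambda=\log\kappa,$$
$$\sigma=v_3/\kappa^2,\quad W=\sqrt{c_*\kappa},\quad L=W/h,\quad\mathbf w_*=W(\mathbf e_1-\mathbf e_2),$$
where $c_*>0$ is chosen below.

A job of round $i$ and level $\ell$ has one *cell* on each coordinate of its bank. The scales and weights of these cells are
$$S_Q=S_i,\quad\mu_Q=\kappa^{-100}\Lambda^{-2\ell-1},\qquad S_P=S_i^{1.05},\quad\mu_P=\kappa^{-100}\Lambda^{-2\ell}.$$
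A cell of scale $S$ on the coordinate $u$ has the variable $U=u/S$. By Lemma 10, weights in round $i$ are at least $S_i^{-0.001}$. A cell whose successor belongs to round $i+1$ has scale at most $S_i^{0.01}$.

A *term* $(\mu',r)$ stands for the function $\mu'k(r(\mathbf v))$. We use the following terms.

1. For each cell, $(\mu,\ U-\sigma)$.
2. For each job of round $i$, $\big(\frac54\mu_Q,\ U_Q+20U_P-10\sigma\big)$ and $\big(\frac12\theta_i\mu_Q,\ U_Q/\theta_i-2\sigma\big)$.
3. For each cell whose successor belongs to round $i+1$, its lever
$$\big(a\mu s^{-5}/c,\ c(U/s+sz-\sigma)\big),\qquad s\in\mathcal S,\ s\le S_i^{1/2},$$
where $z$ is the variable $U_Q$ of the leader of round $i$.
4. The single term $\big(\kappa^{-100},\ (v_2+L)/S_{I+1}-\sigma\big)$.

List the terms by decreasing weight as $(\mu_b,r_b)$, $b=n+2,n+3,\dots$. Each has the form $r_b=\mathbf p_b^\top(\mathbf v-\mathbf w_*/h)$. By Lemma 10(iii), $\sum_b(\kappa^{100}\mu_b)^{1/q}\le C_q$ for each $q\ge1$. Hence
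$$\mu_b\le C_q\kappa^{-100}b^{-q}.\tag{7}$$
Apart from its third entry, which is $O(\kappa^{-2})$, the vector $\mathbf p_b$ has norm $O(\mu_b^{1/10})$. For the levers this follows from $s/S_i\le s^{-1/2}S_i^{-1/4}$. For the other terms it is immediate.

### D. The Distribution

Let $\epsilon$ equal $1/4$ with probability $2/3$ and $-1/2$ otherwise, so that $\mathbf E\epsilon=0$. Put $g(u)=\mathbf E\psi(\epsilon/h-u)$. With $x=1/(4h)$,
$$g(0)=\tfrac{2x}3\big(e^{-x^2/2}-e^{-2x^2}\big)\in[x^3/2,\,x^3].$$
Also $-1\le g'\le-0.3$ on $[-\frac14,\frac14]$. So $g$ has a zero $\beta\in[\kappa^{-2},0.06]$.

Let $\mathbf 1$ be the all-ones vector and $\mathbf o_b=\mathbf 1/(2nb)$. The values of $X$ form the following groups.

| Group $b$ | Points | Probability of each point |
|---|---|---|
| $1$ | $\mathbf o_1,\ \mathbf o_1+\mathbf e_1/W$ | $\pi_1$ |
| $2$ | $\mathbf o_2$ | $W^{-2}$ |
| $3,\dots,n$ | $\mathbf o_b+\mathbf e_b/(100n^3)$ | $W^{-2}$ |
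| $n+1$ | $\mathbf o_b,\ \mathbf o_b+\beta\mathbf e_3/\kappa^2$ | $\kappa^{-2}$ |
| $\ge n+2$ | $\mathbf o_b,\ \mathbf o_b+\mathbf p_b$ | $\sqrt{\mu_b/2}$ |

Here $\pi_1=\frac12-O(1/\kappa)$ makes the total one. Set $Y=\mathbf w_*^\top X$, except at the second point of group $n+1$, where the noise $\epsilon$ is added.

Since $\mathbf w_*^\top\mathbf 1=0$, we have $|Y|\le1$, and clearly $\|X\|\le1$. The vectors $\mathbf e_1,\mathbf 1,\mathbf e_3,\dots,\mathbf e_n$ form a basis. Therefore the first $n$ groups give $\lambda_{\min}\ge c_*/W^2$ for some $c_*$ depending only on $n$. With this choice of $c_*$, (1) holds. Moreover $\lambda_{\max}\le\mathbf E\|X-\mathbf o_1\|^2=O(1/\kappa)$.

Up to a constant, pairs within a group contribute
$$G_0(\mathbf v)=2\pi_1^2\,k\Big(\frac{v_1-L}W\Big)+2\kappa^{-4}\,\mathbf Ek(\beta\sigma-\epsilon/h)+\sum_b\mu_bk(r_b)$$
to the population objective. Write the empirical gradient as $\nabla G=\nabla G_0+\boldsymbol\zeta$. We call the partial derivatives of $G_0$ *forces*.

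The support is finite and $\psi$ is bounded. So, with probability tending to one as $m\to\infty$, (4) holds and the empirical and population gradients differ by at most $S_{I+1}^{-10}$ on all of $\mathbb R^n$. We work on this event.

Call $\mathbf v$ *admissible* if $v_1\le2L$, $\sigma\le2$, and every coordinate is at least $-C_0$. The constant $C_0$ is fixed in Lemma 12.

**Lemma 11:** Always $\|\boldsymbol\zeta\|=O(1/\kappa)$. If $\mathbf v$ is admissible and $\bar v:=\mathbf 1^\top\mathbf v\ge1$, then for every $q\ge1$,
$$\|\boldsymbol\zeta\|\le Ce^{-\bar v^2/C}+C_q\kappa^{-50}\bar v^{-q}+S_{I+1}^{-10}.\tag{8}$$

*Proof:* Pairs from different groups have total probability $O(1/\kappa)$, which gives the first claim.

For admissible $\mathbf v$ we have $|v_j|\le\bar v+nC_0$. By (7) and the bound on $\mathbf p_b$, the residual $\mathbf v^\top\mathbf x-y/h$ of a point in group $b$ is within $\bar v/(100nb^2)+C$ of $\bar v/(2nb)$. So residuals in groups $b<b'$ differ by at least $\bar v/(5nb^2)-C$.

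Pairs with $b\le n+1$ give the first term of (8). For each larger $b$, the pairs have probability at most $C_q\kappa^{-50}b^{-2q-2}$ by (7), and on them $|\psi|\le C_q(b^2/\bar v)^q$. Sum over $b$. ■

The force on each coordinate is $(1/\gamma_t)$-Lipschitz in that coordinate. For $v_1$ this follows from $\lambda_{\max}\ge\pi_1^2/W^2$, and for the others from the smallness of the weights. Thus Lemma 6 applies to each coordinate, with $\boldsymbol\zeta$ and the other coordinates frozen at their current values.

## VI. Round by Round Analysis

We begin with the period before the first round.

**Lemma 12:** For a suitable $C_0$ and small $c_N$, the following holds. At the first step with $\tau_t\ge T_0:=\kappa^{14}$, all coordinates are at least $1-C_0$, and
$$L/2\le v_1\le2L,\qquad|\sigma-1|\le1/\kappa.\tag{9}$$
The bounds (9) persist as long as all coordinates remain at least $-C_0$.

*Proof:* We have $L^2\ge(c_*/c_N)\log\kappa$. The force on $v_1$ is $2\pi_1^2W^{-1}\psi((L-v_1)/W)$. On $[0,L/2]$ and at $2L$ it points toward $L$ and has order $L/\kappa$, which dominates $\boldsymbol\zeta$. So $v_1$ enters $[L/2,2L]$ in time $O(\kappa)$ and stays there. Meanwhile each other coordinate moves by $O(1)$. Let $C_0$ be this last bound plus two.

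Afterwards, admissibility gives $\bar v\ge L/3$. So (8) gives $\|\boldsymbol\zeta\|\le\kappa^{-40}$ if $c_N$ is small. The terms have total weight $O(\kappa^{-100})$. Hence coordinates other than $v_1,v_3$ move by less than one more unit until time $T_0$.

Group $n+1$ exerts the force $2\kappa^{-6}\beta g(\beta\sigma)$ on $v_3$. This is at least $0.6\kappa^{-11}$ for $-1\le\sigma\le1-1/\kappa$, and at most $-0.6\kappa^{-11}$ at $\sigma=1+1/\kappa$. It dominates all other contributions. So $\sigma$ enters the stated interval in time $O(\kappa^{13})$ and stays there. ■

By the chain rule, the force on a bank coordinate is $\sum(\mu/S)f$, summed over its cells. For a P-cell,
$$f=\psi(\sigma-U)+\tilde\Gamma+f_0.$$
For a Q-cell of round $i$,
$$f=\psi(\sigma-U)+\tilde\Gamma+f_0-\tfrac54\psi(U+20U_P-10\sigma)-\tfrac12\psi(U/\theta_i-2\sigma).$$
Here $\tilde\Gamma$ is the truncated sum $\Gamma$ from the cell's own lever, or zero if it has none. For a P-cell, $f_0=-25\Lambda^{-1}\psi(U_Q+20U-10\sigma)$. For a Q-cell, $f_0$ collects the levers in which its variable serves as $z$.

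**Lemma 13:** Let $\mathbf v$ be admissible and satisfy (9).

(a) Every cell has $|f|\le C$, and $|f|\le CU^{-6}$ when $U>0$.

Suppose the cell has no lever, or its lever has $|z|\le\delta_0$. Then:

(b) $f\ge0.1$ for $U\le0.8$, provided, for a Q-cell, that $U_P\notin(0.1,0.8)$;

(c) a Q-cell of round $i$ has $f\ge0.1$ at $U=\theta_i$, and $f\le-0.1$ when $U=11-20U_P\in[3\theta_i,12]$.

Suppose instead that the cell's successor belongs to round $i+1$. Then:

(d) $f\ge0.1$ when $U=0.8$ and $z\le\xi/0.8$, provided, for a Q-cell, that $U_P\ge0.8$;

(e) $f\ge2U^{-6}$ when $U=\xi/z$ and $\theta_i\le z\le12$.

*Proof:* A leader's Q-cell drives at most $n$ levers. By Lemma 10(ii), they belong to cells of weight at most $\mu_Q/\Lambda$. Use $|\psi(r)|\le3e^{-r}$, $cs\ge1$, and the fact that $sz\ge-o(1)$ in every lever. For all cells this gives
$$|f_0|\le C\Lambda^{-1}e^{-U},\qquad|f-\tilde\Gamma|\le e^{13-U},\qquad|\tilde\Gamma|\le C\sum_{s\in\mathcal S}s^{-6}e^{-cU/s}.$$
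These bounds prove (a). Truncation at $S_i^{1/2}$ changes $\Gamma$ by $O(S_i^{-3})=o(\theta_i^6)$. So (e) follows from Lemma 9(iii) and $U^6e^{-U}\le e^5$.

In (b)–(d), Lemma 9 gives $\tilde\Gamma+f_0\ge-0.011$. In (b) and (d), we have $\psi(\sigma-U)\ge0.19$, and the summand with coefficient $\frac54$ is at least $-10^{-6}$. The summand with coefficient $\frac12$ is $o(1)$ unless $U\le0.01$. In that case it is at least $-0.31$, while $\psi(\sigma-U)\ge0.6$.

For (c), at $U=\theta_i$ we have $f\ge(1+\frac12-\frac54)\psi(1)-0.02$. On the line $U=11-20U_P$ the last summand is nonpositive, so $f\le(1-\frac54)\psi(1)+0.02$. ■

Put $T_i=S_i^{2.15}$ for $1\le i\le I$, and $T_{I+1}=\infty$. *Period $i$* consists of the steps starting at a time in $[T_{i-1},T_i)$. During period $i$, the *current* cell of a coordinate is its last cell of round at most $i$. Its other cells are *past* or *future*.

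A cell of round $j$ whose predecessor has scale $S_-$ is given the *floor*
$$u_-=S_-/(15\theta_{j-1}).$$
A cell without a predecessor has floor $-C_0$.

**Proposition 14:** All iterates after time $T_0$ are admissible. For $1\le i\le I+1$, at the start of period $i$:

(H1) every current cell of round less than $i$ has $U\ge0.8$;

(H2) every cell of round $i$ has $u\ge u_-$.

Moreover, (H1) holds throughout period $I+1$.

*Proof:* Lemma 12 gives (H1) and (H2) for $i=1$. Assume them for $i$. We prove the barriers below, together with admissibility, by simultaneous induction over the steps of period $i$.

*Step 1: Negligible contributions.* In period 1 we have $\bar v\ge\kappa^2/2$. In later periods, the barrier of Step 2 for the leader of round $i-1$ gives $\bar v\ge S_{i-1}/2$. So (8), with a large fixed $q$, yields $\|\boldsymbol\zeta\|\le S_{i+1}^{-4}$.

For $i\le I$, Lemma 5 gives $\|\mathbf v\|=o(S_{i+1})$. Thus the variables of all future cells are $o(1)$. The same is true on the barriers below. By Lemma 13(a) and (b), each future cell contributes a force of at least $0.1\mu/S$, and their total is at most $S_{i+1}^{-1}$. In period $I+1$ there are no future cells.

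Consider a current cell of round $j$. By Lemma 13(a), the past cells on its coordinate, if any, contribute $O(S_-^5u^{-6})$. For $u\ge u_-$ this is $O(S_{j-1}^{-1.2})$, whereas $\mu/S\ge S_j^{-1.051}\ge S_{j-1}^{-1.16}$. Therefore the force on $u$ plus the corresponding component of $\boldsymbol\zeta$ equals
$$\frac\mu S\big(f+o(1)\big)\qquad\text{for }u\ge u_-.\tag{10}$$

Through period $I$, the force is nonnegative on $v_2$ and on bank coordinates with no current cell. They lose at most $\sum_{i\le I}2T_iS_{i+1}^{-4}<1$ in total. In period $I+1$, the term in item 4 makes $v_2\ge-C_0$ a barrier.

*Step 2: Waiting cells.* Consider current cells of round less than $i$ with no successor in round $i+1$. Their levers, if present, have $z=o(1)$. By (10) and Lemma 13(b), the barrier $U\ge0.8$ holds for both cells of each such job.

*Step 3: New cells.* Consider a job of round $i$. Its levers also have $z=o(1)$. Initially $U_Q$ and $U_P$ are $o(1)$, since $T_{i-1}=o(S_i^2)$.

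By (10) and Lemma 13(b), the P-cell stays above its floor, reaches $U_P\ge0.8$ by time $O(S_i^{2.101})$, and keeps this bound. The speed of $U_P$ is at most $S_i^{-2.1}$.

Up to time $O(S_i^{2.001})$, Lemma 5 gives $U_P=o(1)$. So the Q-cell stays above its floor and reaches $U_Q\ge0.8$ within that time, at a step $t_1$. From then on $U_Q\ge\theta_i$ is a barrier, by Lemma 13(c). This barrier lies above the floor. The speed of $U_Q$ is at most $S_i^{-2}$.

The upper bound $U_Q\le11-20U_P$ holds initially. It moves at speed $O(S_i^{-2.1})=o(\mu_Q/S_i^2)$. By Lemma 13(c), it is a barrier up to and including the first step $t_2$ at which $11-20U_P\le3\theta_i$. This step comes after $t_1$, and before $U_P$ reaches $0.8$. Hence
$$U_Q\le12\ \text{ up to }t_2,\qquad U_Q\ge0.8\ \text{ at }t_1,\qquad\theta_i\le U_Q\le3\theta_i\ \text{ at }t_2.\tag{11}$$

Once $U_P\ge0.8$, Lemma 13(b) brings $U_Q$ back to at least $0.8$ in further time $O(S_i^{2.001})$, and keeps it there. All of this happens before $T_i$. With Step 2, this proves (H1) for $i+1$.

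*Step 4: Released cells.* Consider a current cell whose successor belongs to round $i+1$. Its lever is driven by the variable $z=U_Q$ of the leader of round $i$. Take $t_1,t_2$ from Step 3 for that leader. Define
$$\varphi=\frac{\xi}{\max\{z,\ \xi/0.8\}}\ \text{ up to }t_1,\qquad\varphi=\frac\xi z\ \text{ from }t_1\text{ to }t_2.$$
By (11), the two definitions agree at $t_1$. We claim that $U\ge\varphi$ is a barrier for both cells of the job. It holds initially by (H1).

Since $S\le S_i^{0.01}$, the barrier $u=S\varphi$ moves at speed
$$O(S\theta_i^{-2}S_i^{-2})=O(S_i^{-1.59}).$$
Where $\varphi=0.8$, Lemma 13(d) applies, because the P-cell obeys the same barrier. Where $\varphi=\xi/z$, Lemma 13(e) applies. Future cells push upward, and past cells contribute $O(S_-^5u^{-6})=o(\mu S^{-1}\varphi^{-6})$. In both cases the force on the barrier is at least
$$\mu S^{-1}\theta_i^6\ge S_i^{-1.22}.$$
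This exceeds the speed of the barrier plus $\|\boldsymbol\zeta\|$, and Lemma 6 proves the claim.

At $t_2$, (11) gives $u\ge S\xi/(3\theta_i)\ge S/(15\theta_i)$, which is the floor of the successor. At that floor the current and past cells contribute $O(S_i^{-1.2})$, while the successor contributes at least $0.1S_i^{-1.16}$. So the floor is a barrier for the rest of the period. This proves (H2) for $i+1$.

All these lower bounds are at least $-C_0$, so admissibility and (9) persist. In period $I+1$ every current cell is covered by Step 2. ■

*Proof of Theorem 3:* Section V-D verifies (1) and the bound on $\lambda_{\max}/\lambda_{\min}$. The event chosen there does not depend on the step sizes. Since $\sum_t\eta_t=\infty$, the iteration reaches period $I+1$. By Proposition 14, the Q coordinate of the last leader then stays at least $0.8S_I$ forever. The corresponding coordinate of $\mathbf w_*$ is zero, and $h\ge1$. So both $\|\hat{\mathbf w}_t\|$ and $\|\hat{\mathbf w}_t-\mathbf w_*\|$ are at least $0.8S_I\ge I\ge A_N(\lceil\kappa\rceil)$. ■

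## VII. Discussions

The example is a correctly specified linear model without outliers. Its noise is confined to one input of probability $\kappa^{-2}$. Some noise is necessary: without it, and under (4), each step multiplies $\hat{\mathbf w}_t-\mathbf w_*$ by a symmetric matrix with spectrum in $[-\frac16,1]$, so the error never increases.

Theorem 3 is a worst-case statement. The distribution depends on $N$, $\kappa$ and $h$, and the sample sizes and running times in the proof are far beyond simulation. It is therefore consistent with the good performance of moderate $h$ reported in [1] for Gaussian inputs. It shows that a guarantee covering such $h$ and all large samples needs assumptions beyond (1).

Several questions remain. Theorems 2 and 3 locate the threshold only up to a constant factor, and we have not minimized the dimension. The proof of Theorem 1 uses compactness and gives no explicit upper bound on $B(\kappa,h)$. We do not know whether a bound of Ackermann type suffices, or how large the iterates can be when the noise is independent of the input.

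## References

[1] T. Hu, Q. Wu, and D.-X. Zhou, "Convergence of gradient descent for minimum error entropy principle in linear regression," *IEEE Trans. Signal Process.*, vol. 64, no. 24, pp. 6571–6579, 2016.

[2] J. C. Principe, *Information Theoretic Learning: Renyi's Entropy and Kernel Perspectives*. Springer, 2010.

[3] T. Hu, J. Fan, Q. Wu, and D.-X. Zhou, "Learning theory approach to minimum error entropy criterion," *J. Mach. Learn. Res.*, vol. 14, pp. 377–397, 2013.

[4] J. Fan, T. Hu, Q. Wu, and D.-X. Zhou, "Consistency analysis of an empirical minimum error entropy algorithm," *Appl. Comput. Harmon. Anal.*, vol. 41, pp. 164–189, 2016.

[5] T. Hu, Q. Wu, and D.-X. Zhou, "Kernel gradient descent algorithm for information theoretic learning," *J. Approx. Theory*, vol. 263, art. 105518, 2021.

[6] Y. Zhang, B. Chen, X. Liu, Z. Yuan, and J. C. Principe, "Convergence of a fixed-point minimum error entropy algorithm," *Entropy*, vol. 17, no. 8, pp. 5549–5560, 2015.

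[7] P.-L. Loh, "Statistical consistency and asymptotic normality for high-dimensional robust M-estimators," arXiv:1501.00312.

[8] S. Mei, Y. Bai, and A. Montanari, "The landscape of empirical risk for non-convex losses," arXiv:1607.06534.

[9] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, pp. 531–547, 2005.

[10] C. Josz, "Global convergence of the gradient method for functions definable in o-minimal structures," arXiv:2303.03534.

[11] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, "Gradient descent can take exponential time to escape saddle points," arXiv:1705.10412.

[12] O. Shamir, "Exponential convergence time of gradient descent for one-dimensional deep linear neural networks," arXiv:1809.08587.

[13] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," arXiv:1908.01089.

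[14] D. Figueira, S. Figueira, S. Schmitz, and P. Schnoebelen, "Ackermannian and primitive-recursive bounds with Dickson's lemma," in *Proc. IEEE Symp. Logic Comput. Sci.*, 2011, pp. 269–278.

[15] S. Łojasiewicz, *Ensembles semi-analytiques*. IHES notes, 1965.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford Univ. Press, 2013.
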